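# Resource-Centric Pricing Without Tuning: Bounded Violation at Generic Feasible Capacities and a Subset-Sum Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for pricing in congestion games with Hedge agents tie the price update to the agents' learning rate and to the horizon. We ask what happens if each resource simply accumulates its overload, while the agents use arbitrary fixed learning rates. We assume bounded losses and martingale noise of bounded variance. We show that the expected cumulative capacity violation stays bounded for all time at every feasible capacity vector outside finitely many hyperplanes. This holds for every price sensitivity, and even for agents who follow the leader. For the exceptional feasible capacities, three nested conditions give the rates $n^{1/2}$, $n^{1/3}$ and $n^{1/6}$ in the horizon $n$, and each rate is attained. For one Hedge agent on parallel links we classify all capacity vectors. If the total capacity exceeds the demand, the worst-case violation is unbounded exactly when two or more capacities add up to the demand, and it is then of order $n^{1/3}$.

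## I. Introduction

A shared resource, such as a link or a power line, can measure its own load and announce a price. It usually cannot see who its users are, how quickly they learn, or how long they will stay. A pricing rule for such a resource should therefore work without this information.

Tampubolon, Ceribasic and Boche [1] study pricing of this kind in congestion games. Their agents run Hedge with learning rate $\gamma$. Each resource adds $\beta$ times its overload to its price and lets a fraction $\alpha$ of the price leak away. Under Slater's condition, with $\beta=\gamma=c/\sqrt n$ and $\alpha$ of order $\gamma^2$, the expected cumulative violation is $\mathcal O(\sqrt n)$. The case $\beta\ne\gamma$ is explored by simulation, and for fixed $\gamma$ the analysis gives no sublinear bound.

We ask how the violation grows when nothing is tuned: $\alpha=0$, and $\beta$ and the learning rates are arbitrary constants. There is reason to expect trouble. Prices accumulate loads and scores accumulate prices, so the system is an oscillator, and discrete updates feed energy into it. Moreover, a Hedge agent who has avoided a route for a long time is slow to return to it.

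**Our Contributions.** The growth depends on whether the game has a *critical sub-game*. This is a restriction of the agents' choices under which the capacities can be met, but not strictly. For bounded losses and martingale noise of bounded variance, Theorem 1 gives the following bounds on the expected violation.

| Capacities | Violation |
|---|---|
| feasible | $\mathcal O(n^{1/2})$ |
| strictly feasible | $\mathcal O(n^{1/3})$ |
| feasible, no closed sub-game critical | $\mathcal O(n^{1/6})$ |
| feasible, no sub-game critical | $\mathcal O(1)$ |

Closed sub-games are those that can be recognized from the loads. The last row covers all feasible capacities outside finitely many hyperplanes. The bounds hold for arbitrary continuous regularizers, and for the worst time window ending at $n$.

The three positive exponents are attained in the model of [1], with Hedge agents and constant losses. For one agent on parallel links, Theorem 4 determines the worst-case order at every capacity vector. It follows that adding capacity can make the worst-case violation unbounded, and that detecting unboundedness is NP-complete.

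**Relation to prior work.** The closest works are [1] and its companions [2], [3], which treat concave games with small or vanishing steps and a leak. The leak is the dual regularization used in [4]. The paper [2] argues informally, and observes numerically, that removing it produces oscillations. Prices without a leak are well understood when agents best respond to the current price [5], [6]. Such agents have no memory.

In constrained online learning, Yu and Neely [7] obtain $\mathcal O(1)$ violation with $\mathcal O(\sqrt n)$ regret by designing and tuning the primal update. Our regulator cannot choose that update. Other bounds on unprojected multipliers rest on the learner having small regret on every interval [8]–[11], a property that plain Hedge lacks. For time-varying constraints, [10] shows that ordinary no-regret guarantees do not suffice. We show that for fixed, generic, feasible capacities, score-based learners need no interval guarantee. We know of no earlier bounded-violation result for them at arbitrary step sizes.

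Energy growth at constant step size has been studied in zero-sum games [12]–[14], and our lower bounds use the same convexity mechanism. The upper bounds use the Fenchel coupling [15], as [1] does. We evaluate the price one round ahead, following the be-the-leader argument [16]; compare the perturbed energy in [17]. Discarding the strategies that are hardly used in a window goes back to Robinson [18].

**Basic Notions and Notations.** We write $[x]_+$ for the entrywise positive part, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are entrywise, and $\operatorname{osc}x=\max_r x_r-\min_r x_r$. All processes are adapted to a given filtration.

## II. Setting

**Congestion Game.** There are $N$ agents and a set $\mathcal R$ of $d$ resources with capacities $L_r>0$. Agent $i$ has demand $m_i>0$ and a finite nonempty family $\mathfrak P_i$ of bundles $\mathcal P\subseteq\mathcal R$. She splits her demand according to a probability vector $\mu^{(i)}$ on $\mathfrak P_i$. Let $\Delta$ be the product of these simplices and $m=\sum_i m_i$. Loads and overloads are

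$$\phi_r(\mu)=\sum_i m_i\sum_{\mathcal P\ni r}\mu^{(i)}_{\mathcal P},\qquad \Gamma(\mu)=\phi(\mu)-L .$$

For $\lambda\in\mathbb R^d$ put $\pi(\lambda)^{(i)}_{\mathcal P}=\sum_{r\in\mathcal P}\lambda_r$. With the weighted pairing $\langle\mu,h\rangle_m=\sum_i m_i\langle\mu^{(i)},h^{(i)}\rangle$, we have $\langle\mu,\pi(\lambda)\rangle_m=\langle\phi(\mu),\lambda\rangle$.

**Sub-games.** A *sub-game* $S$ consists of nonempty sets $S_i\subseteq\mathfrak P_i$. Let $\Delta_S$ be the set of strategies supported on $S$. The *margin* of $S$ is

$$v(S)=\max_{\nu\in\Delta_S}\ \min_{r\in\mathcal R}\,\bigl(L_r-\phi_r(\nu)\bigr).$$

We call $S$ *critical* if $v(S)=0$. We call it *closed* if $\nu\in\Delta_S$, $\nu'\in\Delta$ and $\phi(\nu')=\phi(\nu)$ imply $\nu'\in\Delta_S$. The full game $\mathfrak P$ is closed. The capacities are *feasible* if $v(\mathfrak P)\ge0$, and Slater's condition is $v(\mathfrak P)>0$.

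A sub-game is critical exactly when $L$ lies on the boundary of the polyhedron $\phi(\Delta_S)+\mathbb R^d_+$. Hence the capacity vectors that admit a critical sub-game lie in finitely many hyperplanes.

**Performance Measures.** We use the aggregated violation of [1] and its window version:

$$\mathrm{ACV}(n)=\Bigl\|\Bigl[\sum_{k=0}^{n-1}\Gamma(\mu(k))\Bigr]_+\Bigr\|,\qquad 
\mathrm{WCV}(n)=\Bigl\|\Bigl(\max_{0\le s\le n}\sum_{k=s}^{n-1}\Gamma_r(\mu(k))\Bigr)_{r\in\mathcal R}\Bigr\| .$$

Clearly $\mathrm{ACV}\le\mathrm{WCV}$. In the second measure, unused capacity in the distant past cannot offset a recent overload.

## III. Resource-Centric Pricing Without Leakage

**Population Dynamic.** Agent $i$ has a learning rate $\gamma_i>0$ and a continuous regularizer $\psi_i$ on her simplex, normalized so that $\min\psi_i=0$. Starting from $Y^{(i)}(0)=0$, she plays and updates

$$\mu^{(i)}(k)\in\arg\max_{x}\bigl\{\langle x,Y^{(i)}(k)\rangle-\psi_i(x)\bigr\},\qquad 
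Y^{(i)}(k+1)=Y^{(i)}(k)-\gamma_i\bigl[\hat\ell(k)+\pi(\Lambda(k))\bigr]^{(i)} .$$

Ties are broken by any measurable rule. The shifted negative entropy gives Hedge, with $\max\psi_i=\ln|\mathfrak P_i|$. The choice $\psi_i=0$ gives follow-the-leader.

**Assumption 1.** The observed loss is $\hat\ell(k)=\pi(z(k))+\xi(k+1)$. The resource losses $z(k)\in\mathbb R^d$ satisfy $\|\pi(z(k))\|_\infty\le\sigma$, and $\xi$ is a martingale difference sequence with $\mathbb E\|\xi(k)\|_\infty^2\le\sigma^2$.

The model of [1] is the case $z_r(k)=\ell_r(\phi_r(\mu(k)))$ with continuous, convex, nondecreasing $\ell_r$.

**Pricing Algorithm.** Each resource runs the rule of [1] with $\alpha=0$ and any $\beta>0$:

$$\Lambda(0)=0,\qquad \Lambda(k+1)=\bigl[\Lambda(k)+\beta\,\Gamma(\mu(k))\bigr]_+ .\tag{1}$$

Unrolling (1) gives $\mathrm{WCV}(n)=\|\Lambda(n)\|/\beta$.

## IV. Performance Analysis

The parameters enter our bounds through

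$$D=\sum_i\frac{m_i\max\psi_i}{\beta\gamma_i},\qquad \omega=1+\frac\sigma\beta .$$

Let $u$ be the point of least norm in $\Gamma(\Delta)+\mathbb R^d_+$. It is nonnegative, and it vanishes exactly when the capacities are feasible.

**Theorem 1.** *Let Assumption 1 hold. There is a constant $C$, depending only on the bundles, demands and capacities, such that the following hold for all $\beta,\gamma_i>0$ and all $n\ge1$.*

*(a) For arbitrary capacities, $\mathrm{ACV}(n)\ge n\|u\|$ and*
$$\mathbb E\,\mathrm{WCV}(n)\le n\|u\|+C\bigl(\sqrt D+\sqrt{\omega n}\bigr).$$

*(b) Under Slater's condition,*
$$\mathbb E\,\mathrm{WCV}(n)\le C\bigl(\sqrt D+\omega^{2/3}n^{1/3}\bigr).$$

*(c) If the capacities are feasible and no closed sub-game is critical,*
$$\mathbb E\,\mathrm{WCV}(n)\le C\bigl(\sqrt D+\omega+\omega^{2/3}n^{1/6}\bigr).$$
*The last term can be omitted if $\xi=0$.*

*(d) If the capacities are feasible and no sub-game is critical,*
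$$\mathbb E\,\mathrm{WCV}(n)\le C\bigl(\sqrt D+\omega\bigr).$$

*Parts (a), (b) and (d) also hold pathwise for every loss sequence with $\|\hat\ell(k)\|_\infty\le2\sigma$ for all $k$.*

All proofs are in the Appendix. The idea is as follows. If prices stay moderate during a window, then the bundles used in that window form a feasible sub-game, and their scores are still close to the best. If this sub-game has positive margin, the system loses energy. Only a critical sub-game lets energy accumulate.

**Remark 1.** For the agents of [1], with $\gamma=c/\sqrt n$, part (d) gives $\mathcal O(n^{1/4})$ with $\beta=1$ and $\mathcal O(1)$ with $\beta=\sqrt n$. The corresponding bounds on the prices are $\beta$ times these.

**Remark 2.** The dependence on the parameters in (d) is sharp for Hedge. Take unit demand and two parallel links with capacities $(1/4,2)$ and constant losses $(0,\sigma)$. Until the first time $t$ with $\mu_1(t)<1/3$, the quantity $\mathrm{ACV}=\Lambda_1/\beta$ grows by at least $1/12$ per round. At time $t$ we have $\gamma\sum_{k<t}(\Lambda_1(k)-\sigma)>\ln2$. Hence $\mathrm{ACV}(t)\ge\max\{1/4,\ \sigma/\beta,\ \sqrt{D/12}\}$.

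Two consequences follow. The first shows that a small safety margin removes the exceptional cases.

**Corollary 2.** *Let Assumption 1 and Slater's condition hold, and run (1) with capacities $L-\epsilon\mathbf 1$. For all but finitely many $\epsilon\in(0,v(\mathfrak P))$, we have $\sup_n\mathbb E\,\mathrm{WCV}(n)<\infty$ for all $\beta,\gamma_i>0$.*

The second shows that small steps give a welfare guarantee as well, even against adversarial losses.

**Corollary 3.** *Suppose that the capacities are feasible and no sub-game is critical. Let all agents run Hedge with $\gamma_i=\beta=n^{-1/2}$, and let the losses be arbitrary with $\|\hat\ell(k)\|_\infty\le2\sigma$. Then the prices are $\mathcal O(1)$, $\mathrm{WCV}(n)=\mathcal O(\sqrt n)$, and for every $\nu\in\Delta$ with $\Gamma(\nu)\le0$,*
$$\sum_{k<n}\langle\mu(k)-\nu,\hat\ell(k)\rangle_m=\mathcal O(\sqrt n).$$

## V. Exact Rates on Parallel Links

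**Game Setting.** Every bundle is now a single link, and every agent may use every link. The agents run Hedge with a common rate $\gamma$. Write $L(\mathcal O)=\sum_{r\in\mathcal O}L_r$.

**Parameter Setting.** Fix any $\beta,\gamma,\sigma>0$. Let $\mathsf V(n)$ be the supremum of $\mathbb E\,\mathrm{ACV}(n)$ over all loss functions and noise processes in the model of [1] that satisfy Assumption 1. This is the best guarantee available at horizon $n$. The environment may depend on $n$, and implied constants may depend on the game and on $\beta,\gamma,\sigma$.

**Performance Evaluation.** For one agent, the order of $\mathsf V$ is determined by the subset sums of the capacities.

**Theorem 4.** *Consider one Hedge agent with demand $m$ on $d\ge2$ parallel links. As $n\to\infty$:*

1. *If $L(\mathcal R)<m$, then $\mathsf V(n)=\Theta(n)$.*
2. *If $L(\mathcal R)=m$, then $\mathsf V(n)=\Theta(n^{1/2})$.*
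3. *If $L(\mathcal R)>m$ and $L(\mathcal O)=m$ for some set $\mathcal O$ of at least two links, then $\mathsf V(n)=\Theta(n^{1/3})$.*
4. *In all other cases, $\mathsf V(n)=\mathcal O(1)$.*

The lower bounds in cases 2 and 3 use constant losses, and noise that is nonzero in only a bounded number of rounds.

**Example 1.** For demand $10$, the capacities $(4,5,8)$ give bounded violation. The larger capacities $(5,5,8)$ give worst-case violation of order $n^{1/3}$. In the second network the agent can abandon the third link for a long time. A late perturbation then starts an oscillation on the first two links, whose amplitude after $t$ rounds is of order $\sqrt t$. The third link relieves them only when their accumulated prices, of order $t^{3/2}$, cancel its score deficit of order $n$.

**Corollary 5.** *In the setting of Theorem 4, with integer data and $L(\mathcal R)>m$, deciding whether $\mathsf V$ is unbounded is NP-complete.*

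With several agents, noise can separate their scores and expose a critical sub-game that is not closed.

**Proposition 6.** *For two Hedge agents with unit demands on four parallel links with capacities $(1/2,1/2,3,3)$, we have $\mathsf V(n)=\Theta(n^{1/6})$.*

**Overly Strict Capacity Constraints.** For infeasible capacities, the proof of Theorem 1(a) also shows that $\Lambda(n)/n\to\beta u$ in $L^2$, in every game. Thus prices grow linearly, as in the strict-capacity experiment of [1]. The violation per round tends to $\|u\|$, which no sequence of allocations can improve.

## VI. Summary, Discussion, and Future Work

At generic feasible capacities, the expected cumulative violation stays bounded without a leak, without matching step sizes, and without knowledge of the horizon. At the exceptional feasible capacities, the exponents $1/6$, $1/3$ and $1/2$ all occur.

The constants depend on the nonzero margins of the sub-games and can be large near critical capacities. Bounded violation does not imply that the loads converge, and we give no welfare guarantee for large steps. Finally, the conditions of Theorem 1 are sufficient but not always necessary. We have a complete classification only for one agent on parallel links, and it remains open whether general networks exhibit further exponents.

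## Appendix

### A. Additional Notations

In Appendices A–C, constants depend only on the bundles, demands and capacities. The value of $C$ may change from line to line. Put

$$\mu_k=\mu(k),\quad g_k=\Gamma(\mu_k),\quad Q_k=\Lambda(k)/\beta,\quad c_k=\hat\ell(k)/\beta,\quad H_k=\sum_{j<k}\bigl(c_j+\pi(Q_j)\bigr).$$

Then $Q_{k+1}=[Q_k+g_k]_+$ and $\mathrm{WCV}(n)=\|Q_n\|$. With $K=\max\{m,\max_\mu\|\Gamma(\mu)\|\}$, we have $\|Q_{k+1}-Q_k\|\le K$.

The strategy $\mu_k$ minimizes over $\Delta$ the function

$$\mathcal J_k(\mu)=\langle\mu,H_k\rangle_m+\sum_i\frac{m_i\psi_i(\mu^{(i)})}{\beta\gamma_i},$$

whose second term lies in $[0,D]$. Define the *gaps* and the *energy* by

$$G^{(i)}_{k,\mathcal P}=H^{(i)}_{k,\mathcal P}-\min_{\mathcal P'}H^{(i)}_{k,\mathcal P'},\qquad 
\mathcal E_k(\nu)=\mathcal J_k(\nu)-\mathcal J_k(\mu_k)+\tfrac12\|Q_{k+1}\|^2 .$$

Comparing $\mu_k$ with a minimizer of $\langle\cdot,H_k\rangle_m$ gives

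$$\langle\mu_k,G_k\rangle_m\le D,\qquad 
\tfrac12\|Q_{k+1}\|^2\le\mathcal E_k(\nu)\le\langle\nu,G_k\rangle_m+D+\tfrac12\|Q_{k+1}\|^2 .\tag{2}$$

For $0\le\epsilon\le v(\mathfrak P)$, let

$$W^\epsilon_k=\min\{\mathcal E_k(\nu):\nu\in\Delta,\ \Gamma(\nu)\le-\epsilon\mathbf 1\}.$$

By (2), $\mathrm{WCV}(n)\le K+\sqrt{2W_n^\epsilon}$.

Finally, put $b_k=\frac32K^2+2m\|c_k\|_\infty$, so that $\mathbb E\,b_k^2\le C\omega^2$, and

$$\Sigma(s,t)=\sum_{k=\max(s,0)}^{t-1}b_k,\qquad B(s,t)=D+\Sigma(s,t),\qquad A(s,t)=B(s,t)+m\sum_{k=s}^{t-1}\|Q_k\|_1 .$$

### B. Auxiliary Statements

The first lemma shows that the discretization error does not grow with the prices, whatever the step sizes.

**Lemma 7.** *For every $\nu\in\Delta$, we have $\mathcal E_0(\nu)\le D+K^2/2$ and*

$$\mathcal E_{k+1}(\nu)-\mathcal E_k(\nu)\le\langle\Gamma(\nu),Q_k\rangle+\langle\nu-\mu_{k+1},c_k\rangle_m+\tfrac32K^2\le\langle\Gamma(\nu),Q_k\rangle+b_k .\tag{3}$$

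*Proof.* The initial bound follows from (2). Put $h_k=c_k+\pi(Q_k)$. Since $\mu_k$ minimizes $\mathcal J_k$,

$$\mathcal J_{k+1}(\mu_{k+1})\ge\mathcal J_k(\mu_k)+\langle\mu_{k+1},h_k\rangle_m .$$

Hence $\mathcal J_k(\nu)-\mathcal J_k(\mu_k)$ increases by at most

$$\langle\nu-\mu_{k+1},h_k\rangle_m=\langle\nu-\mu_{k+1},c_k\rangle_m+\langle\Gamma(\nu)-g_{k+1},Q_k\rangle .$$

For the prices we have

$$\tfrac12\|Q_{k+2}\|^2-\tfrac12\|Q_{k+1}\|^2\le\langle g_{k+1},Q_{k+1}\rangle+\tfrac12K^2\le\langle g_{k+1},Q_k\rangle+\tfrac32K^2 .$$

When we add the two bounds, the terms $\langle g_{k+1},Q_k\rangle$ cancel. ∎

In particular, $\mathcal E_t(\nu)\le2B(0,n)$ whenever $\Gamma(\nu)\le0$, $t\le n$ and $n\ge1$. Applying (3) to a minimizer at time $s\le t$ gives

$$W_t^\epsilon\le W_s^\epsilon-\epsilon\sum_{k=s}^{t-1}\|Q_k\|_1+\Sigma(s,t).\tag{4}$$

The next lemma extracts a feasible sub-game from a window of moderate prices.

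**Lemma 8.** *There is $\kappa>0$ with the following property. If $0\le s<t$ and $A:=A(s,t)\le\kappa(t-s)^2$, then $\|Q_{t+1}\|^2\le CA$. Moreover, there is a sub-game $S$ with $v(S)\ge0$ all of whose bundles have gap at most $CA$ at time $t$.*

*Proof.* Let $\rho$ be the minimum of $m$ and the numbers $-v(S)$ with $v(S)<0$. Put $\kappa=\rho^2m/(36K)$ and $T=t-s$. Since $mK\le A\le mKT^2$, the integer $j=\lceil\sqrt{A/(mK)}\rceil$ satisfies $j\le T$ and $j\le2\sqrt{A/(mK)}$. Now

$$A/m\ge\sum_{l=1}^j\|Q_{t-l}\|\ge j\|Q_t\|-j^2K .$$

Thus $\|Q_t\|\le3\sqrt{AK/m}\le\rho T/2$, and $\|Q_{t+1}\|\le4\sqrt{AK/m}$.

Let $\bar\mu$ be the average of $\mu_s,\dots,\mu_{t-1}$. The price recursion gives $\Gamma(\bar\mu)\le Q_t/T\le(\rho/2)\mathbf 1$. Put

$$\theta=\frac{\rho}{2m\max_i|\mathfrak P_i|},\qquad S_i=\{\mathcal P:\bar\mu^{(i)}_{\mathcal P}\ge\theta\}.$$

Each $S_i$ is nonempty. Moving all remaining mass into $S$ raises each load by less than $\rho/2$. Hence $v(S)>-\rho$, which forces $v(S)\ge0$.

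Finally, $m\|G_{k+1}-G_k\|_\infty\le b_k+m\|Q_k\|_1$. Together with (2), this gives $\langle\mu_k,G_t\rangle_m\le A$ for $s\le k<t$. Averaging yields $\langle\bar\mu,G_t\rangle_m\le A$, so $G^{(i)}_{t,\mathcal P}\le A/(m_i\theta)$ for $\mathcal P\in S_i$. ∎

Let $\varepsilon$ be the minimum of $m$ and all positive margins. Fix the horizon $n$ and put $\Xi_t=\beta^{-1}\sum_{k=1}^t\xi(k)$. Set $X=\max_{t\le n}\|\Xi_t\|_\infty$ in case (c) of Theorem 1, and $X=0$ in case (d). In both cases $v(\mathfrak P)\ge\varepsilon$.

**Lemma 9.** *There is $C_0\ge1$ such that, for feasible capacities and $0\le s<t\le n$,*

$$A(s,t)\ge\min\{\kappa(t-s)^2,\ W_t^0/C_0\}.\tag{5}$$

*In cases (c) and (d), also*

$$A(s,t)+X\ge\min\{\kappa(t-s)^2,\ W_t^\varepsilon/C_0\}.\tag{6}$$

*Proof.* We may assume $A=A(s,t)\le\kappa(t-s)^2$. Take $S$ from Lemma 8. Inserting a feasible $\nu\in\Delta_S$ into (2) proves (5). In case (d) we have $v(S)\ge\varepsilon$, so the same argument proves (6).

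In case (c), let $\nu_S$ be uniform on each $S_i$. The strategies with the same loads as $\nu_S$ form a convex set. Fix a member $\nu'$ of largest support $\bar S\supseteq S$, depending only on $S$.

The sub-game $\bar S$ is closed. Indeed, suppose $\nu_1\in\Delta_{\bar S}$ and $\phi(\nu_2)=\phi(\nu_1)$. For small $\delta>0$, the vector $\nu'+\delta(\nu_2-\nu_1)$ is a strategy with the same loads as $\nu'$, and its support contains that of $\nu_2$. Hence $\nu_2\in\Delta_{\bar S}$. Since $v(\bar S)\ge v(S)\ge0$, we conclude that $v(\bar S)\ge\varepsilon$.

The vector $H_t-\Xi_t$ is in the range of $\pi$, and $\nu'$ and $\nu_S$ have equal loads. Therefore

$$\langle\nu',G_t\rangle_m=\langle\nu_S,G_t\rangle_m+\langle\nu'-\nu_S,\Xi_t\rangle_m\le C(A+X).$$

So every bundle of $\bar S$ has gap at most $C(A+X)$. Applying (2) to a strategy in $\Delta_{\bar S}$ that attains the margin proves (6). ∎

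From now on, $a=C_0\kappa$. The next lemma shows that large energy requires large recent losses.

**Lemma 10.** *In cases (c) and (d), for each $0\le s\le n$ there is a random variable $\tau_s\ge1$ such that*

$$W_s^\varepsilon\le C(D+X+\tau_s^2),\qquad \mathbb E\,\tau_s\le C\omega .$$

*If $\|\hat\ell(k)\|_\infty\le2\sigma$ for all $k$, then $\tau_s\le C\omega$.*

*Proof.* Write $W=W^\varepsilon$, $D'=D+X$ and $\eta=\varepsilon\kappa/(2m)\le a/2$. For $1\le T\le t\le n$, inequality (4) and $\varepsilon\le m$ give

$$W_t\le W_{t-T}-\frac\varepsilon m\bigl(A(t-T,t)+X\bigr)+D'+2\Sigma(t-T,t).$$

By (6), we obtain the implication

$$W_t\ge aT^2\ \text{ and }\ D'+2\Sigma(t-T,t)\le\eta T^2\quad\Longrightarrow\quad W_{t-T}\ge W_t+\eta T^2 .\tag{7}$$

Let $J=\lceil3a/\eta\rceil$. Define $\tau_s$ as the least power of two, at least $1$, such that

$$\Sigma(s-2JT,s)\le\eta T^2/4\quad\text{for every power of two }T\ge\tau_s .$$

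It exists because $\Sigma(0,s)$ is finite. Let $T$ be the least power of two with $T\ge\tau_s$ and $\eta T^2\ge2D'+K^2$. We claim that $W_s<aT^2$, which proves the first assertion.

Suppose not. Go backwards from time $s$, applying (7) $J$ times with length $T$, then $J$ times with length $2T$, and so on. A stage with length $T'$ starts with energy at least $aT'^2$ and ends with energy at least $a(2T')^2$. Its windows lie in $[s-2JT',s]$, so the second hypothesis of (7) holds throughout.

The procedure must stop at a time $t<T'$, where $T'$ is the current length and $W_t\ge aT'^2$. At that point $s-2JT'\le t-T'<0$, so Lemma 7 gives

$$W_t\le D+K^2/2+\Sigma(0,t)\le\tfrac34\eta T'^2<aT'^2 .$$

This contradiction proves the claim.

By Minkowski's inequality, $\mathbb E\,\Sigma(s-2JT,s)^2\le C\omega^2T^2$. Markov's inequality and a union bound over powers of two give, for each power of two $T$,

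$$\mathbb P(\tau_s>T)\le\sum_{j\ge0}\frac{C\omega^2}{(2^jT)^2}\le\frac{C\omega^2}{T^2}.$$

Hence $\mathbb E\,\tau_s\le C\omega$. For bounded losses, $b_k\le C\omega$, and the definition of $\tau_s$ gives $\tau_s\le C\omega$. ∎

The last lemma shows that a high price must be preceded by a long period of high prices.

**Lemma 11.** *Let $\Gamma(\nu)\le-\varepsilon\mathbf 1$, let $U\ge1$ be an integer, and put $s=\max\{n-U,0\}$. If $\mathcal E_s(\nu)\le x+y$ with $x,y\ge0$, then*

$$\sqrt{W_n^0}\le C\Bigl(\sqrt{B(s,n)+y}+x/U\Bigr).$$

*Proof.* Put $w=W_n^0$ and $B'=B(s,n)+y\ge K^2$. We may assume $w\ge C_1B'$ for a large constant $C_1>2$. Since $w\le2B(0,n)$, this forces $s=n-U>0$. Summing (3) and using $B'\le w/2$ gives

$$w/2+\varepsilon\sum_{k=s}^{n-1}\|Q_k\|_1\le x .\tag{8}$$

Let $T=\lfloor\sqrt{w/(2a)}\rfloor$. For $C_1$ large enough, we have $T\ge1$, $w\le8aT^2$ and $\kappa T^2\ge2B'$. It suffices to show that $TU\le Cx$.

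If $T>U$, then $TU\le w/(2a)\le x/a$ by (8).

If $T\le U$, then (4) gives $W_t^0\ge w-B'\ge aT^2$ for all $s\le t\le n$. By (5), each block of $T$ consecutive rounds in $[s,n)$ satisfies

$$m\sum\|Q_k\|_1\ge\kappa T^2-B'\ge\kappa T^2/2 .$$

There are at least $U/(2T)$ disjoint blocks. Hence (8) yields $\varepsilon\kappa TU/(4m)\le x$. ∎

### C. Proof of the Main Result

*Proof of Theorem 1.*

**(a)** The positive part of the average overload lies in $\Gamma(\Delta)+\mathbb R^d_+$, which gives the lower bound. For the upper bound, choose $\nu$ with $\Gamma(\nu)\le u$ and put $y=2\sqrt{B(0,n)}$. By (2) and Lemma 7,

$$\|Q_t\|^2\le2\|u\|\sum_{k<t}\|Q_k\|+y^2\qquad(1\le t\le n).$$

Induction gives $\|Q_t\|\le t\|u\|+y$. Moreover, $\mathbb E\,y^2\le C(D+\omega n)$, which proves (a).

We also verify the limit stated in Section V. The minimality of $u$ gives $\langle u,g_k\rangle\ge\|u\|^2$, so $\langle u,Q_n\rangle\ge n\|u\|^2$. Hence $\|Q_n-nu\|^2\le2n\|u\|y+y^2$, and $Q_n/n\to u$ in $L^2$.

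**(b)** Apply Lemma 11 to a strategy attaining $v(\mathfrak P)\ge\varepsilon$, with $y=2D$ and $x=2\Sigma(0,n)$. Taking expectations,

$$\mathbb E\sqrt{W_n^0}\le C\bigl(\sqrt D+\sqrt{\omega U}+\omega n/U\bigr).$$

Choose $U=\lceil\omega^{1/3}n^{2/3}\rceil$.

**(d)** Apply Lemma 10 with $s=n$ and $X=0$. The same argument proves (c) when $\xi=0$.

**(c)** Doob's $L^2$ inequality, applied to each coordinate, gives $\mathbb EX\le C\omega\sqrt n$. Apply Lemma 11 to a minimizer defining $W_s^\varepsilon$. By Lemma 10, we may take $x=CX$ and $y=C(D+\tau_s^2)$. Hence

$$\mathbb E\sqrt{W_n^0}\le C\bigl(\sqrt D+\omega+\sqrt{\omega U}+\omega\sqrt n/U\bigr).$$

Choose $U=\lceil(\omega n)^{1/3}\rceil$.

Only (c) uses the structure of $\hat\ell$ in Assumption 1. For bounded losses, $b_k\le C\omega$ and $\tau_s\le C\omega$, so the proofs of (a), (b) and (d) apply pathwise. ∎

### D. Proof of Consequences of the Main Result

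*Proof of Corollary 2.* Replacing $L$ by $L-\epsilon\mathbf 1$ lowers every margin by $\epsilon$. Theorem 1(d) therefore applies unless $\epsilon$ equals one of the finitely many margins. The violation of $L$ is at most that of $L-\epsilon\mathbf 1$. ∎

*Proof of Corollary 3.* Here $D=\mathcal O(n)$ and $\omega=\mathcal O(\sqrt n)$. The pathwise form of Theorem 1(d) gives $\|Q_k\|=\mathcal O(\sqrt n)$ and $\|\Lambda(k)\|=\mathcal O(1)$ for all $k$. Summing the first inequality in (3) and multiplying by $\beta$ gives

$$\sum_{k<n}\langle\mu_{k+1}-\nu,\hat\ell(k)\rangle_m\le\beta(D+2K^2n)=\mathcal O(\sqrt n).$$

The logit map is Lipschitz, and the scores change by $\mathcal O(n^{-1/2})$ per round. Replacing $\mu_{k+1}$ by $\mu_k$ therefore costs $\mathcal O(\sqrt n)$ in total. ∎

### E. Proof of the Exact Rates

Constants may now depend on $\beta,\gamma,\sigma$ and on $\bar q$ below, but not on $n$ or $h$.

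Fix a set $\mathcal O$ of $d_0\ge2$ links and put $m_0=L(\mathcal O)$. For $Z\in\mathbb R^{\mathcal O}$, define

$$f_r(Z)=\frac{m_0L_re^{-\beta\gamma Z_r}}{\sum_{r'\in\mathcal O}L_{r'}e^{-\beta\gamma Z_{r'}}}-L_r .$$

The map $f$ is globally Lipschitz, and its entries sum to zero. The *reference system* is

$$Z_{k+1}=Z_k+q_k,\qquad q_{k+1}=[q_k+f(Z_k)]_+ ,\tag{9}$$

with $Z_0=(1,0,\dots,0)$ and $q_0=\bar q\mathbf 1$ for some $\bar q\ge0$. It describes a noiseless Hedge agent of demand $m_0$ who is confined to $\mathcal O$. Put $R_t=\sum_{k<t}f(Z_k)$.

**Lemma 12.** *For every $h\ge1$ there is a time $t(h)\le Ch^2$ such that $\max_rR_{t(h),r}\ge h/d_0$ and $\|q_k\|_\infty\le Ch$ for all $k\le t(h)$.*

*Proof.* Define

$$\Pi(Z)=\frac{m_0}{\beta\gamma}\ln\sum_{r\in\mathcal O}\frac{L_r}{m_0}e^{-\beta\gamma Z_r}+\sum_{r\in\mathcal O}L_rZ_r,\qquad E_k=\Pi(Z_k)+\tfrac12\|q_k\|^2 .$$

The function $\Pi$ is convex with gradient $-f$. It satisfies $0\le\Pi(Z)\le m_0\operatorname{osc}Z$, and $\Pi(Z_0)>0$ by strict Jensen. For real numbers $q\ge0$ and $x$, we have $[q+x]_+^2\ge q^2+2qx+[x]_+^2$. Consequently

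$$E_{k+1}\ge E_k+\tfrac12\|[f(Z_k)]_+\|^2 .\tag{10}$$

*Step 1: the energy grows linearly.* Let $E_k^\perp=E_k-\langle\mathbf 1,q_k\rangle^2/(2d_0)$, so that $E_0^\perp=\Pi(Z_0)$. If $q_{k+1}$ has no zero entry, then $\langle\mathbf 1,q_{k+1}\rangle=\langle\mathbf 1,q_k\rangle$, and so $E_{k+1}^\perp\ge E_k^\perp$. Otherwise $\langle\mathbf 1,q_{k+1}\rangle^2\le(d_0-1)\|q_{k+1}\|^2$, and so $E_{k+1}^\perp\ge E_{k+1}/d_0\ge E_0/d_0$. Thus, for all $k$,

$$\Pi(Z_0)/d_0\le E_k^\perp\le m_0\operatorname{osc}Z_k+\tfrac{d_0}2(\operatorname{osc}q_k)^2 .$$

Since $q_k=Z_{k+1}-Z_k$, at least one of $\operatorname{osc}Z_k$ and $\operatorname{osc}Z_{k+1}$ exceeds a positive constant.

If $[f(Z)]_+$ tends to zero, then so does $f(Z)$, because its entries sum to zero. Then $\operatorname{osc}Z$ tends to zero as well, because

$$\beta\gamma(Z_r-Z_{r'})=\ln\frac{1+f_{r'}(Z)/L_{r'}}{1+f_r(Z)/L_r}.$$

Hence (10) gives $E_k\ge c\lfloor k/2\rfloor$ for some $c>0$.

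*Step 2: small cumulative overloads imply small energy.* Let $t(h)$ be the first time with $\|R_t\|_\infty\ge h$, possibly infinite. For $k<t(h)$, unrolling (9) gives $\|q_k\|_\infty\le\bar q+2h$.

Put $J=\lceil4h/\min_rL_r\rceil$ and let $J\le k<t(h)$. For each $r$ we have $R_{k,r}-R_{k-J,r}>-2h$. So some $j\in[k-J,k)$ satisfies $f_r(Z_j)\ge-L_r/2$, which implies $Z_{j,r}-\min_{r'}Z_{j,r'}\le C$. This difference changes by at most $\bar q+2h$ per round. Therefore $\operatorname{osc}Z_k\le Ch^2$, and so $E_k\le Ch^2$.

Step 1 now gives $t(h)\le Ch^2$. The bound on $q_k$ extends to $k=t(h)$ because $f$ is bounded. Since the entries of $R_{t(h)}$ sum to zero, one of them is at least $h/d_0$. ∎

We next embed the reference system in a larger network.

**Lemma 13.** *Consider Hedge agents on parallel links, with $m_1=L(\mathcal O)$ and constant nonnegative losses that vanish on $\mathcal O$. There is a constant $C_2$ such that the following holds for all large $h$. Let $t_0=n-t(h)\ge0$, suppose that $\xi(k)=0$ for $k>t_0$, and assume:*

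1. *On $\mathcal O$, we have $Q_{t_0}=\bar q\mathbf 1$, and $H^{(1)}_{t_0,r}+\ln(L_r)/(\beta\gamma)-Z_{0,r}$ does not depend on $r$.*
2. *At time $t_0$, agent 1 has gap at least $C_2h^3$ on every link outside $\mathcal O$.*
3. *Every other agent has a link with zero loss and capacity at least $m$ whose entry in $H_{t_0}$ is at least $C_2h^3$ below all her entries on $\mathcal O$.*

*Then $\sum_{k=t_0}^{n-1}g_{k,r}\ge h/d_0-1$ for some $r\in\mathcal O$.*

*Proof.* From time $t_0$ on, the shifted entries of $H^{(1)}$ and the entries of $Q$ on $\mathcal O$ obey (9), except that $f$ is perturbed by a vector $\delta_k$. This vector accounts for the mass of agent 1 outside $\mathcal O$ and the mass of the other agents inside $\mathcal O$. Let $e_k$ be the largest deviation of $(Z_k,q_k,R_k)$ from its counterpart in the game. Then $e_0=0$ and $e_{k+1}\le Ce_k+\|\delta_k\|_\infty$.

Suppose $k\le t(h)$ and $e_j\le1$ for all $j<k$. The entries of $H^{(1)}$ on $\mathcal O$ have then grown by at most $t(h)(Ch+1)$, which is at most $C_2h^3/2$ for a suitable $C_2$. No entry of $H$ decreases, and the entries at the links in condition 3 stay constant. Hence all the gaps in conditions 2 and 3 remain at least $C_2h^3/2$, and $\|\delta_k\|_\infty\le Ce^{-ch^3}$.

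By induction, $e_k\le e^{Ch^2-ch^3}\le1$ for all $k\le t(h)$ once $h$ is large. Lemma 12 completes the proof. ∎

*Proof of Theorem 4.*

**Upper bounds and case 1.** For one agent on parallel links, $v(S)$ has the sign of $L(S)-m$. Theorem 1(a) gives case 1 and the upper bound in case 2. Theorem 1(b) gives the upper bound in case 3.

In case 4, a link with $L_r=m$ is never overloaded. Raising its capacity to $2m$ changes neither the dynamics nor the violation. After this change no sub-game is critical, and Theorem 1(d) applies.

**Steering by noise.** A suitable value of $\xi(k)$ makes the Hedge strategy $\mu_k$ equal to any prescribed positive probability vector. Below we prescribe noise values in a bounded number of rounds, with sizes independent of $n$, and set the noise to zero in all other rounds.

To obtain admissible noise, multiply each prescribed value by an independent variable that equals $+1$ and $-1$ with probability $p$ each, and $0$ otherwise. For a small constant $p>0$, this is a martingale difference sequence satisfying Assumption 1. It follows the prescription with probability bounded below uniformly in $n$. Since $\mathrm{ACV}\ge0$, it suffices to bound $\mathrm{ACV}(n)$ on that event.

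**Lower bound in case 2.** Take $\mathcal O=\mathcal R$ and zero losses. Let $\bar q$ be the mean of the entries of $Q_1$. In rounds $1,\dots,J$, prescribe the loads $L+(\bar q\mathbf 1-Q_1)/J$. They sum to $m$, and they are positive for a large constant $J$. Then $Q_{J+1}=\bar q\mathbf 1$.

Prescribe the loads $L$ in round $J+1$. Without further noise, loads and prices now stay constant. Take $h=c\sqrt n$, with $c$ so small that $t(h)\le n/2$. Prescribe $\xi(t_0)=\beta Z_0$ at $t_0=n-t(h)$.

Lemma 13 applies, with conditions 2 and 3 vacuous. The cumulative overloads before $t_0$ are bounded in absolute value, so $\mathrm{ACV}(n)\ge h/d_0-C$.

**Lower bound in case 3.** Let $L(\mathcal O)=m$. Take the loss $0$ on $\mathcal O$ and the loss $\sigma$ elsewhere. In rounds $1,\dots,J$, prescribe the strategy $L/L(\mathcal R)$. It is strictly feasible, so $Q_J=0$ for a large constant $J$.

Put $\vartheta=e^{-\gamma\sigma}<1$. Without further noise, the loads in round $J+j$ are

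$$\frac{mL_r}{m+\vartheta^jL(\mathcal R\setminus\mathcal O)}\quad(r\in\mathcal O),\qquad 
\frac{m\vartheta^jL_r}{m+\vartheta^jL(\mathcal R\setminus\mathcal O)}\quad(r\notin\mathcal O).$$

This follows by induction, because these loads do not exceed the capacities and so the prices remain zero. The total unused capacity on $\mathcal O$ is bounded by a geometric series. The gaps outside $\mathcal O$ grow by $\sigma/\beta$ per round.

Take $\bar q=0$, $h=cn^{1/3}$ and $t_0=n-t(h)$, so that $t_0\ge n/2$ for large $n$. Prescribe $\xi(t_0)=\beta Z_0$ on $\mathcal O$ and zero elsewhere. The gaps outside $\mathcal O$ are then at least $\sigma n/(2\beta)-C$, which exceeds $C_2h^3$ if $c$ is small and $n$ is large. Lemma 13 gives $\mathrm{ACV}(n)\ge h/d_0-C$. ∎

*Proof of Corollary 5.* By Theorem 4, a set of at least two links with total capacity $m$ certifies unboundedness, and such a set exists whenever $\mathsf V$ is unbounded. On instances with $\max_rL_r<m<L(\mathcal R)$, the question is exactly Subset Sum. That problem is NP-complete [19], and the instances excluded by these inequalities can be solved directly or reduced by deleting items. ∎

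*Proof of Proposition 6.* Exchanging the two agents' strategies preserves the loads, so every closed sub-game has $S_1=S_2$. Such a sub-game is critical only if $L(S_1)=2$, and no subset of the capacities sums to $2$. Theorem 1(c) gives the upper bound.

For the lower bound, take zero losses, $\mathcal O=\{1,2\}$ and $\bar q=0$. For $k\le n/2$, let

$$\xi^{(1)}(k)=-\xi^{(2)}(k)=\sigma\zeta_k\,(0,0,1,1),$$

where the $\zeta_k$ are independent uniform signs. The two strategies then have the form $(x,x,\frac12-x,\frac12-x)$ and $(\frac12-x,\frac12-x,x,x)$. Every load therefore equals $1/2$, the prices remain zero, and the links of $\mathcal O$ are exactly full.

By the central limit theorem, $\sum_{k\le n/2}\zeta_k\ge\sqrt n$ with probability bounded below for large $n$. On this event, agent 1 has gap at least $\sigma\sqrt n/\beta$ on links 3 and 4, and agent 2 has such a gap on links 1 and 2.

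Take $h=cn^{1/6}$ with $c$ small, so that $t_0=n-t(h)>n/2$ for large $n$. After round $n/2$, set all noise to zero except for the prescribed value $\xi^{(1)}(t_0)=\beta(1,0,0,0)$, randomized as in the proof of Theorem 4. With probability bounded below, the conditions of Lemma 13 hold, with link 3 serving in condition 3. On that event, $\mathrm{ACV}(n)\ge h/2-1$. ∎
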